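# How Many Ranks Does a Query Need? Eliminating Defaults from *DL-Lite* under Rational Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Rational Closure (RC), conjunctive queries over defeasible *DL-Lite* ontologies are answered by rewriting them into queries over the data and a table of ranks. We ask how many ranks a given query needs. For unions of rooted conjunctive queries, when both the query and the Horn ontology may be changed, the minimum equals a semantic invariant, the *retraction number*. Deciding whether this number is at most a given bound is coNExpTime-complete. Even deciding whether the table can be dropped is that hard, over one fixed $\textit{DL-Lite}^{\mathcal H}_{core}$ ontology with two defaults. For instance queries we then prove a strict succinctness hierarchy. For every $r\ge1$, there are Horn ontologies with $r$ defaults and size polynomial in $r$ and a parameter $\ell$ whose answers are never retracted, although every Horn ontology with fewer than $r$ ranks that gives these answers to an instance query has size $2^{\Omega(\ell)}$.

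## 1 Introduction

*Rational Closure* (RC) [17] sorts defeasible statements into *ranks*: general rules come first, then their exceptions, then the exceptions to those. In a description logic, each individual is given a rank as low as the data allow, and it obeys the defaults from that rank upwards.

The *DL-Lite* languages [6] were designed so that a *Conjunctive Query* (CQ) can be rewritten into a union of CQs (UCQ) over the stored data. Casini and Straccia [7] recently extended this method to $\textit{DL-Lite}^{\mathcal H}_{core}$ and $\textit{DL-Lite}^{\mathcal H}_{horn}$ under RC. Their rewritings use one extra relation, a table with the rank of every individual. All the non-monotonicity of the method lies in this table, which must be kept up to date as the data change.

The ranking is computed from the ontology alone, and a particular query may not depend on all of it. This paper asks how many ranks a query needs, and what it costs to remove the others. To our knowledge the question has not been considered before. We obtain the following answers.

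1. For rooted UCQs, the least number of ranks with which some Horn ontology and some rooted UCQ give the same answers is the *retraction number* of the query. The table can be dropped exactly when adding data never retracts an answer (Theorem 1 and Corollary 1).
2. Deciding whether $r$ ranks suffice in this sense is coNExpTime-complete. Hardness holds for $r=0$, a single rooted CQ and a fixed core ontology with two defaults. For instance queries over Horn ontologies the problem is coNP-complete (Theorem 2).
3. For instance queries over Horn ontologies, every additional rank can give a further exponential saving in size, even when no rank is needed in principle (Theorem 3). No complexity-theoretic assumption is involved.

Section 2 fixes the setting. Sections 3, 4 and 5 present the three results in turn. Section 6 discusses earlier work, Section 7 concludes, and the appendixes contain the proofs.

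## 2 Background

> **Overview:** This section contains known material: the languages (2.1), query answering under RC (2.2) and Boolean circuits (2.3).

### 2.1 Defeasible *DL-Lite*

A *role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or an expression $\exists R$, with $R$ a role. A $\textit{DL-Lite}^{\mathcal H}_{horn}$ TBox $\mathcal T$ is a finite set of inclusions $CL\sqsubseteq B$, $CL\sqsubseteq\neg B$ and $R_1\sqsubseteq R_2$. Here $B$ is a basic concept and $CL$ is a non-empty set of basic concepts, read as their conjunction. A *Defeasible Inclusion* (DI), or default, has the form $CL\rightsquigarrow A$, with $A$ a concept name.

A *(Horn) ontology* $\mathcal K=\langle\mathcal T,\mathcal D\rangle$ consists of such a TBox and a finite set of DIs. It is a *core* ontology if every $CL$ is a singleton. Its size $|\mathcal K|$ is the number of symbol occurrences in it. An ABox $\mathcal A$ is a finite set of assertions $a{:}A$ and $(a,b){:}P$.

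### 2.2 Query Answering under RC

A *signature* $\Sigma$ is a finite set of concept and role names, and $\mathsf B(\Sigma)$ is the set of basic concepts over it. A *type* is a non-empty subset of $\mathsf B(\Sigma)$. The type $tp_{\mathcal A}(a)$ of an individual in a $\Sigma$-ABox consists of the concept names asserted of $a$ and the $\exists R$ such that $a$ has an $R$-successor in $\mathcal A$.

The ranking procedure of [7] turns $\mathcal K$ into a TBox $\mathcal T^*$ and non-empty sets of DIs $\mathcal D_0,\dots,\mathcal D_{r-1}$. We say that $\mathcal K$ *has $r$ ranks*. The TBox $\mathcal T^*$ extends $\mathcal T$ by $CL\sqsubseteq\bot$ for the antecedents of the remaining DIs, which have infinite rank. With a new concept name $\delta$, put
$$\mathcal T_i=\mathcal T^*\cup\{CL\cup\{\delta\}\sqsubseteq A\mid CL\rightsquigarrow A\in\mathcal D_j,\ j\ge i\}\qquad(0\le i\le r).$$
Among the DIs used in $\mathcal T_i$, the procedure places in $\mathcal D_i$ those for which $CL\cup\{\delta\}$ is satisfiable w.r.t. $\mathcal T_i$.

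A type $\tau$ is *satisfiable* if its conjunction is satisfiable w.r.t. $\mathcal T^*$. Its rank $rk(\tau)\in\{0,\dots,r\}$ is then the least $i$ such that $\tau\cup\{\delta\}$ is satisfiable w.r.t. $\mathcal T_i$. Enlarging a type cannot lower its rank.

A $\Sigma$-ABox $\mathcal A$ is *admissible* if all its types are satisfiable. In this case $\mathcal A^+$ extends $\mathcal A$ by every $a{:}A$ such that $A\ne\delta$ and $\mathcal T_{rk(\tau)}\models\tau\cup\{\delta\}\sqsubseteq A$, where $\tau=tp_{\mathcal A}(a)$.

Our CQs contain no individual names and may repeat variables in the head. A CQ is *rooted* if every variable is connected by role atoms to an answer variable, and a UCQ is rooted if all its members are. An *instance query* has the form $q(x)\leftarrow A(x)$.

**Proposition 1** ([7], Propositions 3, 17, 27, E.1, F.1 and F.2, restated). *A $\Sigma$-ABox $\mathcal A$ is satisfiable together with $\mathcal K$ iff it is admissible. In that case each individual $a$ has rank $rk(tp_{\mathcal A}(a))$, and the RC-answers to a rooted UCQ are its classical certain answers over $\langle\mathcal T^*,\mathcal A^+\rangle$.*

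This is all that we use about the semantics of RC.

### 2.3 Circuits

Circuits have binary AND and OR gates, NOT gates and constants. Their size is the number of AND, OR and NOT gates, and they are *monotone* if they have no NOT gate. We identify a set $w$ of variables with its characteristic vector. The threshold function $\mathrm{Th}_k(w)$, which is 1 iff $|w|\ge k$, has monotone circuits of polynomial size.

## 3 The Number of Ranks that a Query Needs

> **Overview:** Section 3.1 translates between ontologies and families of monotone circuits. Section 3.2 determines the least number of ranks for a rooted UCQ.

**Definition 1.** A *defeasible query* is a triple $Q=\langle\mathcal K,\Sigma,q\rangle$ of an ontology, a signature and a rooted UCQ. We write $ans_Q(\mathcal A)$ for its RC-answers over an admissible $\Sigma$-ABox. A defeasible query $Q'=\langle\mathcal K',\Sigma,q'\rangle$ *expresses* $Q$ if every $\mathcal A$ admissible for $Q$ is admissible for $Q'$ and satisfies $ans_{Q'}(\mathcal A)=ans_Q(\mathcal A)$. The ontology $\mathcal K'$ may use new symbols.

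### 3.1 Ontologies and Ladders

When $q$ is an instance query, we call $Q$ an instance query too. Whether an individual is an answer then depends only on its type, so $Q$ defines a Boolean function $f_Q$ on the satisfiable types.

**Definition 2.** A *ladder of height $r$* consists of monotone Boolean functions $h_1\ge\dots\ge h_r$ and $g_0,\dots,g_r$. The *level* of an input $w$ is $h(w)=\sum_ih_i(w)$. The ladder *computes* the function $w\mapsto g_{h(w)}(w)$.

**Proposition 2.**

1. *If $Q$ is an instance query whose ontology $\mathcal K$ has $r$ ranks, then a ladder of height $r$ computes $f_Q$ on the satisfiable types and 0 on $\emptyset$. Each of its functions has a monotone circuit of size $O(|\mathcal K|^2)$.*
2. *Let one or more ladders of height $r$ over $\mathsf B(\Sigma)$, all with the same $h_i$, be given by monotone circuits. In polynomial time one can build an ontology with $r$ DIs and $r$ ranks under which all types are satisfiable. For each ladder it has a new concept name that holds of an individual iff the ladder accepts its type. It has no role inclusions, and only new concept names occur on its right-hand sides.*

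With enough ranks, therefore, the Horn language can simulate arbitrary negation.

**Proposition 3.** *Let $n=|\mathsf B(\Sigma)|$. Every circuit for a function $f$ over $\mathsf B(\Sigma)$ with $f(\emptyset)=0$ can be turned in polynomial time into an instance query $Q$ with $\lfloor n/2\rfloor$ DIs and $f_Q=f$ on all types. In particular, every instance query is expressed by an instance query with $\lfloor n/2\rfloor$ ranks and size polynomial in $|\mathcal K|+n$.*

### 3.2 The Retraction Number

**Definition 3.** A pair of types $(\tau,\tau')$ is *critical* for $Q$ if there are admissible ABoxes $\mathcal A\subseteq\mathcal A'$ such that

- one individual has type $\tau$ in $\mathcal A$ and type $\tau'$ in $\mathcal A'$;
- all other individuals of $\mathcal A$ keep their types; and
- $ans_Q(\mathcal A)\not\subseteq ans_Q(\mathcal A')$.

The *retraction number* $\rho(Q)$ is the largest $k$ for which there is a chain
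$$\tau_1\subseteq\tau_1'\subseteq\tau_2\subseteq\tau_2'\subseteq\dots\subseteq\tau_k\subseteq\tau_k'$$
with every $(\tau_i,\tau_i')$ critical. Different pairs may be witnessed by unrelated ABoxes.

**Theorem 1.** *For every defeasible query $Q$, the least number of ranks in a Horn ontology that expresses $Q$ together with some rooted UCQ is $\rho(Q)$. The minimum is attained with exactly $\rho(Q)$ DIs.*

**Corollary 1.** *For a defeasible query $Q$ the following are equivalent:*

1. *$\rho(Q)=0$;*
2. *$Q$ is monotone, that is, $ans_Q(\mathcal A)\subseteq ans_Q(\mathcal A')$ for all admissible $\mathcal A\subseteq\mathcal A'$;*
3. *some UCQ over $\Sigma$, without the rank table, returns $ans_Q(\mathcal A)$ when evaluated on any admissible $\mathcal A$.*

The retraction number cannot be read off the atoms of a query, since a match that is destroyed may be replaced by another.

**Example 1.** Take the DI $\mathit{Bird}\rightsquigarrow\mathit{Flies}$ and the inclusions $\mathit{Penguin}\sqsubseteq\mathit{Bird}$, $\mathit{Penguin}\sqsubseteq\neg\mathit{Flies}$ and $\mathit{Eagle}\sqsubseteq\mathit{Flies}$. Let $\Sigma=\{\mathit{Bird},\mathit{Penguin},\mathit{Eagle},\mathit{sees},\mathit{near}\}$. The instance query for $\mathit{Flies}$ has retraction number 1, as $(\{\mathit{Bird}\},\{\mathit{Bird},\mathit{Penguin}\})$ is critical. Now consider
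$$\begin{aligned}q(x)\leftarrow{}&\mathit{sees}(x,u),\mathit{sees}(x,v),\mathit{Eagle}(u),\mathit{near}(u,v),\mathit{Bird}(v),\mathit{near}(v,v'),\mathit{Penguin}(v'),\\&\mathit{sees}(x,y),\mathit{Flies}(y),\mathit{near}(y,z),\mathit{Penguin}(z).\end{aligned}$$
Suppose the first line is matched. If $v$ has rank 0, the second line is matched by $(y,z)=(v,v')$. Otherwise $v$ is a penguin, and $(y,z)=(u,v)$ works. So $q$ has retraction number 0, although some of its answers do not follow from the TBox alone. ∎

## 4 Computational Complexity

> **Overview:** Answering a CQ under RC is NP-complete in combined complexity [7]. Finding out whether the rank table was needed for it is coNExpTime-complete.

**Theorem 2.** *Given a defeasible query $Q$ and a number $r$, deciding whether $\rho(Q)\le r$ is*

1. *coNExpTime-complete for rooted UCQs. It is hard already for $r=0$, a single rooted CQ, a fixed core ontology with two DIs and one rank, and a fixed signature containing all symbols of the ontology and the query;*
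2. *coNP-complete for instance queries over Horn ontologies.*

The lower bound in the first item comes from a familiar feature of RC: an individual that violates one default loses all defaults of that rank. In our ontology, an individual loses its default conclusion only when it has two named successors, and these receive the same conclusion by default. Retracting a single answer can therefore require a binary tree of exponentially many new assertions.

## 5 The Cost of Removing a Rank

> **Overview:** We consider instance queries that need no rank at all. In the core language their defaults can be removed cheaply. In the Horn language, removing even one rank can cost an exponential.

**Proposition 4.** *Every monotone instance query over a core ontology is expressed by an instance query over a core TBox with at most $|\mathsf B(\Sigma)|$ inclusions and no DIs.*

**Theorem 3.** *For all $r\ge1$ and $\ell\ge2$ one can construct, in time polynomial in $r$ and $\ell$, an instance query $Q$ such that:*

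1. *its Horn ontology has no roles, $r$ DIs and $r$ ranks, and all $\Sigma$-ABoxes are admissible;*
2. *$\rho(Q)=0$;*
3. *every Horn ontology with fewer than $r$ ranks that expresses $Q$ together with an instance query has size $\Omega(2^{\ell/2})$.*

The ontologies in the last item may use roles, new symbols and any number of DIs. The bound applies in particular to every replacement ontology that is required to preserve the answers to all CQs over the original symbols.

The proof also separates any two consecutive negation budgets for circuits.

**Corollary 2.** *For all $t\ge1$ and $\ell\ge2$ there is an explicit monotone function that has circuits of size polynomial in $2^t$ and $\ell$ with $t$ NOT gates, and needs size $\Omega(2^\ell)$ with fewer than $t$ NOT gates.*

**Remark 1.** Theorem 3 needs some restriction on the competing query. Over a classical TBox, a CQ of polynomial size can guess and check a certificate for any monotone function in NP [11].

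## 6 Related Work

The setting and the rank table come from [7], where the ranking is taken as given. Eiter and Lukasiewicz [8] determine the complexity of entailment from propositional defaults, including the Horn case. Succinctness comparisons of non-monotonic formalisms, such as [5], typically rest on a difference in the complexity of inference and assume that the polynomial hierarchy does not collapse. Both sides of Theorem 3 have polynomial-time inference, so that method does not apply. Monotone circuits were used to bound the size of classical rewritings in [11].

For instance queries, the retraction number is the quantity by which Markov [20] characterised the number of negations that a Boolean function needs. Theorem 1 carries his argument over to queries with joins. Ladders are a variant of the monotone decision lists of [2]. Proposition 3 uses the pseudo-complements of Berkowitz [4], and the translations behind Corollary 2 follow Markov and Fischer [9]. The result closest to Theorem 2 is Lutz's coNExpTime lower bound for rooted CQ entailment in $\mathcal{ALCI}$ [19], from which we borrow the idea of a query that inspects an exponentially large tree. In our setting the tree has to be forced by defaults, as the TBox has no disjunction.

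Tardos [24] proved an exponential gap between monotone and general circuits. Amano and Maruoka [1] obtained superpolynomial lower bounds with $\frac16\log\log n$ negations. Jukna [14] reached $\log n-O(\log\log n)$ negations for functions with many outputs, and Kardeş [15] recently did so for a single output. Koroth and Sarma [16] observe that one negation can reduce depth. The size bounds in these papers compare a limited budget with an unlimited one, whereas Theorem 3 and Corollary 2 separate every budget from the next. Our use of disjoint copies follows Jukna; disjunctions of copies are also used for this purpose by Sheshadri [22].

Two further techniques in Appendix C are borrowed. The bound on the number of candidates is the folded Reed–Solomon argument of Guruswami and Rudra [12], which builds on Parvaresh and Vardy [21]. The monotone lower bound uses Haken's bottleneck counting [13] in a form close to Sokolov's [23], with a density argument in the style of [10].

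## 7 Conclusion and Future Work

**Contribution.** The number of ranks needed by a rooted UCQ is its retraction number, and testing this number against a bound is coNExpTime-complete. For instance queries over Horn ontologies, the number of ranks needed for polynomial size is a different quantity. It can take any prescribed value while the retraction number is 0, and it never exceeds half the number of basic concepts over the data signature.

**Future Work.** The polynomial in Theorem 3 has high degree, and we have not tried to optimise it. Also, Theorem 1 produces a Horn ontology even when it starts from a core one. We leave open the least number of ranks when the result must stay in the core language.

## References

1. K. Amano, A. Maruoka. A superpolynomial lower bound for a circuit computing the clique function with at most (1/6) log log n negation gates. *SIAM J. Comput.* 35, 2005.
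2. P. Amireddy, S. Jayasurya, J. Sarma. Power of decision trees with monotone queries. arXiv:2301.00136.
3. L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity* 1, 1991.
4. S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
5. M. Cadoli, F. Donini, P. Liberatore, M. Schaerf. Space efficiency of propositional knowledge representation formalisms. *JAIR* 13, 2000.
6. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. *J. Autom. Reasoning* 39, 2007.
7. G. Casini, U. Straccia. Tractable reasoning and conjunctive query answering for defeasible DL-Lite under rational closure. arXiv:2606.24279.
8. T. Eiter, T. Lukasiewicz. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artif. Intell.* 124, 2000.
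9. M. Fischer. The complexity of negation-limited networks: a brief survey. LNCS 33, 1975.
10. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* 45, 2016.
11. G. Gottlob, S. Kikot, R. Kontchakov, V. Podolskii, T. Schwentick, M. Zakharyaschev. The price of query rewriting in ontology-based data access. *Artif. Intell.* 213, 2014.
12. V. Guruswami, A. Rudra. Explicit codes achieving list decoding capacity. *IEEE Trans. Inf. Theory* 54, 2008.
13. A. Haken. Counting bottlenecks to show monotone P ≠ NP. *FOCS*, 1995.
14. S. Jukna. On the minimum number of negations leading to super-polynomial savings. *Inf. Process. Lett.* 89, 2004.
15. G. Kardeş. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464.
16. S. Koroth, J. Sarma. Depth lower bounds against circuits with sparse orientation. arXiv:1404.7443.
17. D. Lehmann, M. Magidor. What does a conditional knowledge base entail? *Artif. Intell.* 55, 1992.
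18. R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
19. C. Lutz. The complexity of conjunctive query answering in expressive description logics. *IJCAR*, 2008.
20. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5, 1958.
21. F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*, 2005.
22. K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.
23. D. Sokolov. Random (log n)-CNF are hard for cutting planes (again). *STOC*, 2024.
24. É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8, 1988.

# Appendixes

## A Proofs of Section 3: The Number of Ranks that a Query Needs

We associate with a TBox $\mathcal T'$ the following propositional Horn rules over basic concepts:

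- its concept inclusions, where $CL\sqsubseteq\neg B$ is read as $CL\cup\{B\}\to\bot$;
- $\exists R\to\exists S$ and $\exists R^-\to\exists S^-$, for each $R\sqsubseteq S$ in $\mathcal T'$;
- $\exists R\to\bot$, whenever $\exists R$ is unsatisfiable w.r.t. $\mathcal T'$.

The next lemma is standard.

**Lemma A.1.** *A set $w$ of basic concepts is unsatisfiable w.r.t. $\mathcal T'$ iff the rules derive $\bot$ from it. Otherwise it entails exactly the derivable basic concepts.*

*Proof.* The rules are sound. Suppose the closure $\bar w$ does not contain $\bot$. For each $\exists R\in\bar w$ take a model of $\mathcal T'$ with an element $e_R$ in $\exists R^-$. Form the disjoint union of these models and add an element $d$ with the concept names in $\bar w$. Join $d$ to each $e_R$ by $R$ and all its super-roles. No old element gains a basic concept, and $d$ satisfies exactly those in $\bar w$. So the result is a model of $\mathcal T'$. ∎

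*Proof of Proposition 2.* (1) Using the rules of $\mathcal T_i$, let $h_{i+1}(w)$ say that $\bot$ is derivable from $w\cup\{\delta\}$, and let $g_i(w)$ say that the queried concept name is. Since $\mathcal T_i\supseteq\mathcal T_{i+1}$, Lemma A.1 shows that this is a ladder, that the level of a satisfiable type is its rank, and that the ladder computes $f_Q$. Nothing is derivable from $\delta$ alone, so the value on $\emptyset$ is 0. Forward chaining takes $O(|\mathcal K|)$ rounds of $O(|\mathcal K|)$ gates each.

(2) Introduce a concept name $G_v$ for each node $v$ of the circuits. An input $B$ gives $B\sqsubseteq G_v$. An AND gate gives $\{G_{v_1},G_{v_2}\}\sqsubseteq G_v$, and an OR gate gives $G_{v_1}\sqsubseteq G_v$ and $G_{v_2}\sqsubseteq G_v$. The constant 1 gives $B\sqsubseteq G_v$ for all $B\in\mathsf B(\Sigma)$. Thus a type derives $G_v$ iff $v$ accepts it.

Put $h_0=1$ and add $G_{h_i}\sqsubseteq H_i$ for $0\le i\le r$. For $0\le i<r$ add
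$$H_{i+1}\sqsubseteq H_i,\qquad H_i\rightsquigarrow N_i,\qquad N_i\sqsubseteq\neg H_{i+1}.$$
For each ladder, with output name $A$, add $\{N_i,G_{g_i}\}\sqsubseteq A$ for $i<r$, and $\{H_r,G_{g_r}\}\sqsubseteq A$.

When the DIs of index at least $i$ are in force, $\{H_j,\delta\}$ derives $\bot$ iff $j>i$. Hence $\mathcal D_i=\{H_i\rightsquigarrow N_i\}$ and $\mathcal T^*=\mathcal T$. No $N_i$ is derivable from a type without DIs, so all types are satisfiable. Among the $H_i$, a type of level $j$ derives exactly $H_0,\dots,H_j$, so it has rank $j$. Among the $N_i$ it then derives only $N_j$, or none if $j=r$. It therefore derives $A$ iff $g_j$ accepts it. ∎

*Proof of Proposition 3.* Given a circuit for a function $\psi$, move its negations to the inputs. Replace each negated variable by $\mathrm{Th}_k$ of the other variables. The resulting monotone circuit $\psi^{(k)}$ agrees with $\psi$ when $|w|=k$.

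Use the level function $h(w)=\lfloor(|w|-f(w))/2\rfloor\le\lfloor n/2\rfloor$. It is given by
$$h_j=\mathrm{Th}_{2j+1}\vee\big(\mathrm{Th}_{2j}\wedge(\neg f)^{(2j)}\big).$$
Level $j$ consists of the zeros of $f$ of size $2j$, all sets of size $2j+1$, and the ones of $f$ of size $2j+2$. On this level $f$ agrees with $g_j=\mathrm{Th}_{2j+2}\vee(\mathrm{Th}_{2j+1}\wedge f^{(2j+1)})$. Now apply Proposition 2(2). The last claim follows because the ladder of Proposition 2(1) can be evaluated by a circuit of polynomial size. ∎

Let $\mathcal U(\mathcal A)$ be the canonical model of $\langle\mathcal T^*,\mathcal A^+\rangle$ [6], in the version that gives each individual a new $R$-successor for every entailed $\exists R$. The certain answers are given by the matches in $\mathcal U(\mathcal A)$. Edges between individuals come from role assertions and role inclusions only. The concept names of an individual, and the tree of anonymous elements below it, depend only on its type.

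Let $m$ be the largest number of variables in a member of $q$. A *support* of an answer $\mathbf t$ is the set $I$ of individuals in the image of a match for $\mathbf t$. Then $|I|\le m$. As $q$ is rooted, every member of $I$ is joined to a member of $\mathbf t$ by fewer than $m$ role assertions inside $I$.

**Lemma A.2.** *Let $\mathcal A,\mathcal A'$ be admissible, and let $\mathbf t\in ans_Q(\mathcal A)$ have support $I$. Then $\mu(\mathbf t)\in ans_Q(\mathcal A')$ in each of the following cases:*

1. *$\mu$ is a homomorphism from $\mathcal A$ to $\mathcal A'$ that preserves ranks;*
2. *$\mu$ maps $I$ to individuals of $\mathcal A'$ of the same types, and preserves the role assertions inside $I$.*

*Proof.* In the first case $\mu$ is a homomorphism from $\mathcal A^+$ to $\mathcal A'^+$, and so it preserves certain answers. In the second case, rootedness implies that every anonymous element of the match lies in the tree of some $a\in I$. The same tree hangs below $\mu(a)$, so the match transfers. ∎

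*Proof of Theorem 1.* **Lower bound.** Let $Q'$ express $Q$ with $r$ ranks. By Lemma A.2(1) applied to $Q'$, the rank under $Q'$ strictly increases along each critical pair of $Q$. Ranks never decrease along a chain of types and lie in $\{0,\dots,r\}$. Hence $r\ge\rho(Q)$.

**Upper bound.** For $w\subseteq\mathsf B(\Sigma)$, let $\lambda(w)$ be the largest length $k\ge 0$ of a chain as in Definition 3 whose members are all contained in $w$. The function $\lambda$ is monotone and at most $\rho(Q)$. If $(\tau,\tau')$ is critical, then $\lambda(\tau)<\lambda(\tau')$.

For each satisfiable type $\tau$, take the ladder of height $\rho(Q)$ with level function $\lambda$ in which $g_{\lambda(\tau)}$ is the conjunction of $\tau$ and the other $g_i$ are 0. Proposition 2(2) gives an ontology $\mathcal K'$ with $\rho(Q)$ DIs and concept names $C_\tau$ such that
$$C_\tau\text{ holds of }a\quad\text{iff}\quad\tau\subseteq tp(a)\text{ and }\lambda(\tau)=\lambda(tp(a)).$$

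For each admissible $\mathcal A$, answer $\mathbf t$ and support $I$, form a CQ with variables $I$ and head $\mathbf t$. Its body consists of the role assertions of $\mathcal A$ inside $I$ and the atoms $C_{tp_{\mathcal A}(a)}(a)$ for $a\in I$. These CQs are rooted, and there are finitely many up to renaming. Let $q'$ be their union. Every answer to $Q$ is an answer to $\langle\mathcal K',\Sigma,q'\rangle$ by construction.

Conversely, let $\mu$ match the CQ formed from $\mathcal A,\mathbf t,I$ over an ABox $\mathcal A'$ admissible for $Q$. For $a\in I$ put $\tau_a=tp_{\mathcal A}(a)$ and $\tau'_a=tp_{\mathcal A'}(\mu(a))$. Then $\tau_a\subseteq\tau'_a$ and $\lambda(\tau_a)=\lambda(\tau'_a)$, so $(\tau_a,\tau'_a)$ is not critical.

Rename $I$ apart from the individuals of $\mathcal A'$. Start from $\mathcal A'$ together with the role assertions of $\mathcal A$ inside $I$. To *give* a concept name $B\in\tau'_a$ to $a$ means to add $a{:}B$. To give $\exists R\in\tau'_a$ means to add an $R$-edge from $a$ to an $R$-successor of $\mu(a)$ in $\mathcal A'$. Neither operation changes the type of any other individual.

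First give every $a\in I$ all members of $\tau_a$. Now $a$ has type $\tau_a$, so the ABox is admissible and $\mathbf t$ is an answer by Lemma A.2(2). Next, for one $a$ at a time, give it the rest of $\tau'_a$. The ABox stays admissible, and $\mathbf t$ stays an answer because $(\tau_a,\tau_a')$ is not critical. At the end, $\mu$ extended by the identity is a type-preserving homomorphism to $\mathcal A'$. Hence $\mu(\mathbf t)\in ans_Q(\mathcal A')$. ∎

*Proof of Corollary 1.* If $\rho(Q)=0$, then $\lambda=0$, and $C_\tau(x)$ in $q'$ can be replaced by the atoms that spell out $\tau$. This gives (3). UCQs are monotone, so (3) implies (2). A monotone query has no critical pair, so (2) implies (1). ∎

## B Proofs of Section 4: Computational Complexity

*Proof of Theorem 2(1), upper bound.* Let $n=|\mathsf B(\Sigma)|$. We show that every critical pair has witnesses with at most $(m+1)(n+1)^m$ individuals.

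Let $\mathcal A\subseteq\mathcal A'$ witness the pair, let $b$ be the individual whose type changes, and let $\mathbf t$ be a lost answer. Let $I$ consist of $b$ and a support of $\mathbf t$ in $\mathcal A$. Build $\mathcal A_0'$ from the assertions of $\mathcal A'$ inside $I$ by unravelling to depth $m$. The members of $I$ have depth 0 and are copies of themselves. A copy of $c$ at depth less than $m$ receives one new $R$-successor for each $\exists R\in tp_{\mathcal A'}(c)$. This successor is a copy of an $R$-successor of $c$ and carries its concept assertions.

Copies at depth less than $m$ have the type of their original, and those at depth $m$ have a subset of it. So $\mathcal A_0'$ is admissible. A support of $\mathbf t$ in $\mathcal A'_0$ would lie at depth less than $m$, and Lemma A.2(2) would give $\mathbf t\in ans_Q(\mathcal A')$. Hence $\mathbf t\notin ans_Q(\mathcal A_0')$.

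Let $\mathcal A_0\subseteq\mathcal A_0'$ consist of the assertions of $\mathcal A$ inside $I$ and, for each $a\in I$ and $\exists R\in tp_{\mathcal A}(a)$, the edge to the new $R$-successor of $a$ with the whole subtree below it. Members of $I$ have their $\mathcal A$-types in $\mathcal A_0$, so $\mathbf t\in ans_Q(\mathcal A_0)$. Only $b$ changes its type between $\mathcal A_0$ and $\mathcal A'_0$. These are the required witnesses.

By Lemma A.2 the two types of a critical pair differ, so $\rho(Q)\le n$. To verify $\rho(Q)>r$, guess a chain of $r+1\le n$ pairs together with such witnesses. Their answers can be computed in exponential time by building the canonical models to depth $m$ and trying all maps from the query variables. ∎

*Proof of Theorem 2(1), lower bound.* We reduce from oracle satisfiability, which is NExpTime-complete [3]. An instance is a circuit $C(\mathbf u,\alpha_1,b_1,\alpha_2,b_2,\alpha_3,b_3)$, where $\mathbf u$ is a string of bits, $\alpha_j\in\{0,1\}^k$ and $b_j\in\{0,1\}$. A *solution* is a map $\nu:\{0,1\}^k\to\{0,1\}$ such that
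$$C(\mathbf u,\alpha_1,\nu(\alpha_1),\alpha_2,\nu(\alpha_2),\alpha_3,\nu(\alpha_3))=0\quad\text{for all }\mathbf u,\alpha_1,\alpha_2,\alpha_3.$$
We may assume that $C$ consists of NAND gates that all feed into the output. We may also assume that $\nu\equiv0$ is not a solution, by adding an address bit and requiring the value 1 at a new address.

**The ontology.** The DIs are $\mathit{Node}\rightsquigarrow Z$ and $\exists S_0\rightsquigarrow N$. With $b\in\{0,1\}$, the TBox is
$$\begin{gathered}N\sqsubseteq\neg\exists S_1,\qquad\exists S_b^-\sqsubseteq\mathit{Node},\qquad Z\sqsubseteq\exists M_b,\qquad\exists M_b^-\sqsubseteq Z,\\
\exists S_b^-\sqsubseteq\exists P_b,\qquad\exists M_b^-\sqsubseteq\exists P_b,\qquad\exists P_1^-\sqsubseteq\exists P_2,\\
S_b\sqsubseteq E,\quad M_b\sqsubseteq E,\quad P_1\sqsubseteq E,\quad P_2\sqsubseteq E,\qquad M_0\sqsubseteq F,\quad S_1\sqsubseteq F,\\
P_0\sqsubseteq V,\quad P_1\sqsubseteq V,\qquad P_0\sqsubseteq W^-,\quad P_2\sqsubseteq W.\end{gathered}$$
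Both DIs have rank 0. A satisfiable type has rank 1 iff it contains both $\exists S_0$ and $\exists S_1$. The signature consists of these symbols and three further roles $I_1,I_2,O$.

**The query.** The *frame* is an ABox with seven individuals. It contains $(c_0,c){:}E$, $(c,c_1){:}E$ and $c_1{:}\mathit{Node}$. For all bits $a,b$ it contains an individual $d_{ab}$ with an $I_1$-edge to $c_a$, an $I_2$-edge to $c_b$ and an $O$-edge to $c_{\mathrm{NAND}(a,b)}$.

The CQ $q$ has these seven names as answer variables. Its body contains the frame and the following atoms.

- For $j=1,2,3$, an $E$-path $c_1,x_{j,1},\dots,x_{j,k}$ and the atom $F(x_{j,k},x_{j,k+1})$.
- For all $j$ and all $i\le k+1$, the atoms $V(x_{j,i},v_{j,i})$ and $W(v_{j,i},y_{j,i})$, and an $E$-path of length $i+2$ through new variables from $z_{j,i}$ to $y_{j,i}$.
- For each gate of $C$, with input wires $s_1,s_2$ and output wire $s$, the atoms $I_1(d,s_1)$, $I_2(d,s_2)$ and $O(d,s)$, with $d$ new. The wires for $(\alpha_j,b_j)$ are $z_{j,1},\dots,z_{j,k+1}$, and the output wire of $C$ is $c_1$.

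This CQ is rooted and of polynomial size. We show that the resulting query $Q$ is monotone iff $C$ has no solution, which suffices by Corollary 1.

**Every copy of the frame determines a map $\nu$.** Let $\mathcal A$ be admissible, and suppose the frame atoms hold in $\mathcal U(\mathcal A)$ for a tuple $\mathbf t$, whose members we again call $c_0,c_1,\dots$. Call an element *active* if it is in $Z$ or is an individual in $\mathit{Node}$.

An element of $Z$ has an $M_0$-successor and an $M_1$-successor, both in $Z$. An active element outside $Z$ has rank 1, so it has a named $S_0$-successor and a named $S_1$-successor, both in $\mathit{Node}$. In either case, for each bit $b$ it has an active $E$-successor in $\exists P_b$, and one of these two is also an $F$-successor.

Starting at $c_1$ and following these successors, we reach an element $e_\alpha$ for each $\alpha\in\{0,1\}^k$. Let $\nu(\alpha)$ be the bit of its chosen $F$-successor. This is 0 if $e_\alpha\in Z$, and 1 otherwise.

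Suppose that $\nu$ is not a solution, and fix $\mathbf u,\alpha_1,\alpha_2,\alpha_3$ on which $C$ outputs 1. Map the $x_{j,i}$ along the branch given by $\alpha_j\nu(\alpha_j)$. If the bit of $x_{j,i}$ is 0, use its $P_0$-successor to put $y_{j,i}=x_{j,i}$, and put $z_{j,i}=c_0$. If the bit is 1, use $P_1$ and $P_2$ to put $y_{j,i}$ two $E$-steps below $x_{j,i}$, and put $z_{j,i}=c_1$. Map the wires according to the computation of $C$. This is a match, so $\mathbf t$ is an answer.

**If $C$ has no solution,** the answers are therefore exactly the tuples that satisfy the frame atoms. No DI helps to derive these atoms, so $Q$ is monotone.

**If $C$ has a solution $\nu$,** let $\mathcal A$ be the frame itself. Here $c_1\in Z$, so the map determined above is constantly 0. Hence the tuple $\mathbf t$ of the seven individuals is an answer.

Obtain $\mathcal A'$ by attaching to $c_1$ a complete binary tree of depth $k$ with edges $S_0,S_1$, and giving the leaf $\alpha$ two further children, again by $S_0$ and $S_1$, iff $\nu(\alpha)=1$. This ABox is admissible. In $\mathcal A'^+$, exactly the childless tree nodes are in $Z$, and nothing is in $N$. Extend $\mathcal A'^+$ to a model of the TBox by adding one new successor for each required $\exists M_0,\exists M_1,\exists P_0,\exists P_1,\exists P_2$, and closing under the other positive inclusions.

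Consider a match for $\mathbf t$ in this model. Each $x_{j,i}$ has a $V$-successor, so it is not the target of a $P_1$- or $P_2$-edge. Thus $x_{j,1},\dots,x_{j,k}$ follow a named branch $\alpha_j$. The element $x_{j,k+1}$ is an $M_0$-child if $\nu(\alpha_j)=0$, and an $S_1$-child otherwise.

The elements $v_{j,i}$ and $y_{j,i}$ are then uniquely determined. Every element has at most one $E$-predecessor, so $z_{j,i}=c_b$, where $b$ is the $i$-th bit of $\alpha_j\nu(\alpha_j)$. The gate atoms now describe a computation of $C$ with output 1. This is impossible for a solution. Hence $\mathbf t\notin ans_Q(\mathcal A')$, and $Q$ is not monotone. ∎

*Proof of Theorem 2(2).* Every satisfiable type is realised in an admissible ABox by one individual with a new successor for each of its $\exists R$. So for an instance query, $(\tau,\tau')$ is critical iff $\tau\subseteq\tau'$ are satisfiable, $f_Q(\tau)=1$ and $f_Q(\tau')=0$. This can be checked in polynomial time, so $\rho(Q)>r$ is in NP.

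For hardness, take a circuit $\psi$ and two new variables $X,Y$. The function $X\wedge\neg Y\wedge\psi$ is monotone iff $\psi$ is unsatisfiable. Proposition 3 turns it into an instance query. ∎

## C Proofs of Section 5: The Cost of Removing a Rank

*Proof of Proposition 4.* Suppose $f_Q(\tau)=1$. In a core ontology, every rule that derives a basic concept has one premise besides $\delta$. So the queried name follows under $\mathcal T_{rk(\tau)}$ from $\{B,\delta\}$, for a single $B\in\tau$. Since $rk(\{B\})\le rk(\tau)$, we get $f_Q(\{B\})=1$. Conversely, by monotonicity, $f_Q(\{B\})=1$ implies $f_Q(\tau)=1$ for all satisfiable $\tau\ni B$. It thus suffices to take $B\sqsubseteq A'$ for all such $B$, with $A'$ new. ∎

For Theorem 3 we define a building block $\varphi$ (C.1), give it a small ladder (C.2), bound its monotone complexity (C.3), and combine $r$ copies of it (C.4).

### C.1 The Building Block

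Fix a prime $p$ with $(10\ell)^{12}\le p\le2(10\ell)^{12}$. Let $\mathbb F=\mathbb F_p$, and let $\gamma$ generate $\mathbb F^*$. Let $U$ be the vector space of polynomials in $\mathbb F[X]$ of degree less than $\ell$. For $x\in U$, write $x^{[i]}=x\bmod X^i$. Put
$$D=\lceil\sqrt2\,p^{3/4}\rceil\le2p^{3/4},\qquad k=4D\ell,\qquad K=\lceil\ell\sqrt p\rceil.$$
Note that $2k<p$ and $K<p$.

There are two kinds of *ports*. Each port $\pi$ has a vector space $G_\pi$, a subset $E_\pi\subseteq G_\pi$ and a linear map $\sigma_\pi:U\to G_\pi$. Each $x\in U$ has one or more *symbols* at $\pi$.

| | plane port | line port |
|---|---|---|
| one for each | $\alpha\in\{1,\dots,2k-1\}$ | $\alpha\in\mathbb F$ |
| $G_\pi$ | $\mathbb F^2$ | $\mathbb F$ |
| $E_\pi$ | $\{(t,t^2)\mid t\in\mathbb F\}$ | $\{u+v-\alpha^\ell\mid0\le u,v<K\}$ |
| $\sigma_\pi(x)$ | $(x(\alpha),x(\gamma\alpha))$ | $x(\alpha)$ |
| symbols of $x$ | $\sigma_\pi(x^{[1]}),\dots,\sigma_\pi(x^{[\ell]})$ | $\sigma_\pi(x)$ |

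The Boolean variables are the pairs $(\pi,a)$ with $a\in G_\pi$. For a set $w$ of variables put $w_\pi=\{a\mid(\pi,a)\in w\}$, and define
$$\begin{aligned}C(x)&=\{(\pi,a)\mid a\text{ is a symbol of }x\text{ at }\pi\},\\
N(y)&=\{(\pi,a)\mid a-b\notin E_\pi\text{ for every symbol }b\text{ of }y\text{ at }\pi\},\\
w^*&=\{(\pi,b)\mid a-b\notin E_\pi\text{ for every }a\in w_\pi\}.\end{aligned}$$
Thus $w\subseteq N(y)$ iff $C(y)\subseteq w^*$.

Call $w$ *heavy* if $|w_\pi|>p^{3/2}$ for at least $k$ plane ports, and *light* otherwise. A light set has $|w_\pi|\le p^{3/2}$ for at least $k$ plane ports.

**Lemma C.1.** *(1) $C(x)\not\subseteq N(y)$ for all $x,y\in U$. (2) If $w$ is heavy, then $w^*$ is light.*

*Proof.* We use Weil's bound [18, Theorem 5.38]: if $z\in\mathbb F[X]$ has degree $d$ with $1\le d<p$, and $\chi$ is a non-trivial additive character, then $|\sum_\alpha\chi(z(\alpha))|\le(d-1)\sqrt p$.

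(1) Let $z=X^\ell+x-y$. The number of triples $(\alpha,u,v)$ with $z(\alpha)=u+v$ and $0\le u,v<K$ is
$$\frac1p\sum_\chi\Big(\sum_\alpha\chi(z(\alpha))\Big)\Big(\sum_{0\le u<K}\chi(-u)\Big)^2\ \ge\ K^2-(\ell-1)\sqrt p\,K>0,$$
by Weil's bound and Parseval's identity. At the line port of such an $\alpha$ we have $x(\alpha)-y(\alpha)\in E_\pi$.

(2) Let $\pi$ be a plane port. By Weil's bound, the sum over $E_\pi$ of a non-trivial character of $\mathbb F^2$ has modulus at most $\sqrt p$. For $A,B\subseteq\mathbb F^2$, Fourier expansion, Cauchy–Schwarz and Parseval therefore give at least $|A||B|/p-\sqrt{p|A||B|}$ pairs $(a,b)\in A\times B$ with $a-b\in E_\pi$. This is positive when $|A||B|>p^3$. There is no such pair for $A=w_\pi$ and $B=w_\pi^*$. So $|w_\pi|>p^{3/2}$ implies $|w^*_\pi|\le p^{3/2}$. ∎

Define $\varphi(w)=1$ iff

- $w$ is light and $C(x)\subseteq w$ for some $x\in U$; or
- $w$ is heavy and $w\not\subseteq N(y)$ for all $y\in U$.

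This function is monotone on the light sets and on the heavy sets. If $w\subseteq w'$ with $w$ light, $w'$ heavy, $\varphi(w)=1$ and $\varphi(w')=0$, then $C(x)\subseteq N(y)$ for some $x,y$, against Lemma C.1. Hence $\varphi$ is monotone.

Also $\varphi(\emptyset)=0$. Every $C(x)$ is light, so $\varphi(C(x))=1$. Every $N(y)$ is heavy, as $p^2-\ell p>p^{3/2}$, so $\varphi(N(y))=0$.

### C.2 A Small Ladder

**Lemma C.2.** *In time polynomial in $\ell$ one can construct a monotone circuit $\Gamma$ such that, for every light $w$, $\Gamma(w)=1$ iff $C(x)\subseteq w$ for some $x\in U$.*

*Proof.* Let $w$ be light. Call $u\in U$ *listed* if $\sigma_\pi(u)\in w_\pi$ for all plane ports $\pi$.

**At most $p^2$ polynomials are listed.** Choose $k$ plane ports with $|w_\pi|\le p^{3/2}$. They give at most $kp^{3/2}$ triples $(\alpha,a_1,a_2)$ with $(a_1,a_2)\in w_\pi$. A polynomial $\Psi(X,Y,Z)$ of degree at most $k/2$ in $X$, and less than $D$ in each of $Y$ and $Z$, has $(k/2+1)D^2>kp^{3/2}$ coefficients. So some non-zero such $\Psi$ vanishes on all the triples.

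If $u$ is listed, then $\Psi(X,u(X),u(\gamma X))$ has $k$ roots and degree less than $k/2+2D\ell=k$. It is therefore zero.

The polynomial $X^{p-1}-\gamma$ is irreducible over $\mathbb F$ (see [12]). In the field $\mathbb F[X]/(X^{p-1}-\gamma)$ we have $u(\gamma X)=u(X^p)=u^p$. So the listed polynomials are distinct roots, in this field, of $\Psi(X,Y,Y^p)$ viewed as a polynomial in $Y$. That polynomial is non-zero, since $D\le p$ and $k/2<p-1$. Its degree is less than $p^2$.

**Fingerprints.** An *$i$-candidate* is a polynomial $u$ of degree less than $i$ such that $u^{[1]},\dots,u^{[i]}$ are listed. The only 0-candidate is 0. For $i\ge1$, an *$i$-extension* is a polynomial $u+cX^{i-1}$ with $u$ an $(i-1)$-candidate and $c\in\mathbb F$. The $i$-candidates are exactly the listed $i$-extensions, and there are at most $p^3$ $i$-extensions.

Let $\mathbb E$ be the field with $p^8$ elements. Two distinct members of $U$ agree on fewer than $\ell$ points of $\mathbb E$, and $\ell^2p^6<p^8$. So some $\beta\in\mathbb E$ is *good*: for every $i\le\ell$, the fingerprint $u(\beta)$ is injective on the $i$-extensions.

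**The circuit.** For each $\beta\in\mathbb E$ we build gates $P_i(v)$ and $R_i(v,\pi,a)$, where $0\le i\le\ell$, $v\in\mathbb E$ and $a\in G_\pi$. At $i=0$ these are constants, and only $P_0(0)$ and the $R_0(0,\pi,0)$ are true. For $i\ge1$,
$$\begin{aligned}R_i(v,\pi,a)&=\bigvee_{c\in\mathbb F}\Big(P_{i-1}(v-c\beta^{i-1})\wedge R_{i-1}\big(v-c\beta^{i-1},\pi,a-\sigma_\pi(cX^{i-1})\big)\Big),\\
P_i(v)&=\bigwedge_\pi\ \bigvee_{a\in G_\pi}\Big(R_i(v,\pi,a)\wedge[(\pi,a)\in w]\Big).\end{aligned}$$
The conjunction ranges over the plane ports if $i<\ell$, and over all ports if $i=\ell$. Put $\Gamma=\bigwedge_\beta\bigvee_vP_\ell(v)$. This circuit has size $p^{O(1)}$.

If $C(x)\subseteq w$, then for every $\beta$ the gates $R_i(x^{[i]}(\beta),\pi,\sigma_\pi(x^{[i]}))$ and $P_i(x^{[i]}(\beta))$ are true, by induction on $i$. So $\Gamma(w)=1$.

Conversely, let $\Gamma(w)=1$ and take a good $\beta$. We show by induction on $i\ge1$ that:

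- (a) if $R_i(v,\pi,a)$ is true, some $i$-extension $u$ has $u(\beta)=v$ and $\sigma_\pi(u)=a$;
- (b) if $P_i(v)$ is true, some $i$-candidate has fingerprint $v$.

Claim (a) is immediate for $i=1$. For $i>1$, a true disjunct supplies an $(i-1)$-candidate and an $(i-1)$-extension with the same fingerprint. They coincide, and adding $cX^{i-1}$ gives $u$. For (b), apply (a) at each port in the conjunction. The resulting extensions all have fingerprint $v$, so they are one polynomial, and it is listed.

For $i=\ell$ the last argument covers the line ports too. It yields $x$ with $C(x)\subseteq w$. ∎

By Lemmas C.1(2) and C.2, $\varphi(w)$ equals $\Gamma(w)$ on light sets and $\Gamma'(w)=\neg\Gamma(w^*)$ on heavy sets. The function $\Gamma'$ also has a small monotone circuit. Exchange AND with OR and 0 with 1 in $\Gamma$, and replace the input $(\pi,b)$ by the disjunction of the variables $(\pi,a)$ with $a-b\in E_\pi$. Finally, the indicator $\eta(w)$ of being heavy is a threshold of thresholds, so it has a small monotone circuit as well.

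### C.3 The Monotone Lower Bound

A *plane test* is a triple $(\pi,i,j)$ with $\pi$ a plane port and $1\le i,j\le\ell$. A pair $(x,y)$ *clashes* at it if $\sigma_\pi(x^{[i]})-\sigma_\pi(y^{[j]})\in E_\pi$. A *line test* is a line port $\pi$, and $(x,y)$ clashes at it if $\sigma_\pi(x)-\sigma_\pi(y)\in E_\pi$. Give plane tests the weight $2/p$ and line tests the weight $3\ell/\sqrt p$.

Each test reads a linear function of $y$. We say that the test is *constant* on a set if this function is.

> $(*)$ Fix $x$ and an affine subspace $W\subseteq U$. If a test is not constant on $W$, then the fraction of $y\in W$ that clash with $x$ at it is at most its weight.

For a plane test, the value read is uniformly distributed on a line or on the plane, and every line meets a translate of $\pm E_\pi$ in at most two points. For a line test, it is uniformly distributed on $\mathbb F$, and $|E_\pi|\le2K-1\le3\ell\sqrt p$.

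A *screen* is a set consisting of all plane tests and at most $\ell-1$ line tests. Its total weight is at most
$$2k\ell^2\cdot\frac2p+\frac{3\ell^2}{\sqrt p}\le\frac{32\ell^3}{p^{1/4}}+\frac{3\ell^2}{\sqrt p}<\frac1{20}.$$
We say that $x$ *screens* a set $\mathcal Y\subseteq U$ if there is a screen such that every $y\in\mathcal Y$ clashes with $x$ at one of its tests. We define symmetrically when $y$ screens a set $\mathcal X$. Both $(*)$ and the next lemma also hold with the two sides exchanged, by the same proofs.

**Lemma C.3.** *If every $x\in\mathcal X$ screens $\mathcal Y$, then at most $2^{-\ell}|U|$ members of $\mathcal Y$ fail to screen $\mathcal X$.*

*Proof.* Let $\mathcal Z$ be the set of those that fail, and assume that it is non-empty. Choose an affine subspace $W$ that maximises
$$2^{-\operatorname{codim}W}\,|\mathcal Z\cap W|/|W|.$$
If $W$ is a point, comparison with $U$ gives $|\mathcal Z|/|U|\le2^{-\ell}$, as required. Suppose that it is not.

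Since $\ell$ values determine a member of $U$, at most $\ell-1$ line tests are constant on $W$. So all tests constant on $W$ lie in one screen. Pick $y_0\in\mathcal Z\cap W$. As $y_0$ does not screen $\mathcal X$, some $x\in\mathcal X$ clashes with $y_0$ at none of these tests. Then $x$ clashes with no member of $W$ at any of them.

Now take a test that is not constant on $W$. The $y\in W$ that clash with $x$ at it form a union of fibres of the function it reads. Each fibre has codimension at most 2 in $W$. By maximality, the density of $\mathcal Z$ in a fibre is at most four times its density in $W$. By $(*)$, the fraction of $\mathcal Z\cap W$ that clashes with $x$ at this test is at most four times its weight.

Hence the tests of any screen account for less than one fifth of $\mathcal Z\cap W$. This contradicts the assumption that $x$ screens $\mathcal Y\supseteq\mathcal Z\cap W$. ∎

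**Lemma C.4.** *Every monotone circuit for $\varphi$ has size at least $2^{\ell-1}$.*

*Proof.* Start with $\mathcal X=\mathcal Y=U$. For a node $g$ of the circuit put
$$\mathcal X_g=\{x\in\mathcal X\mid g(C(x))=1\},\qquad\mathcal Y_g=\{y\in\mathcal Y\mid g(N(y))=0\}.$$
We visit the nodes in topological order and delete elements of $\mathcal X$ and $\mathcal Y$. The aim is that, at every visited node, each member of $\mathcal X_g$ screens $\mathcal Y_g$ and each member of $\mathcal Y_g$ screens $\mathcal X_g$. Later deletions preserve this property.

At a constant, one of the two sets is empty. At a variable $(\pi,a)$, every pair in $\mathcal X_g\times\mathcal Y_g$ clashes at a test of the port $\pi$, and these tests lie in one screen. No deletion is needed in either case.

If $g=g_1\vee g_2$, then $\mathcal X_g=\mathcal X_{g_1}\cup\mathcal X_{g_2}$ and $\mathcal Y_g=\mathcal Y_{g_1}\cap\mathcal Y_{g_2}$. So each member of $\mathcal X_g$ already screens $\mathcal Y_g$. By Lemma C.3 it suffices to delete at most $2^{-\ell}|U|$ members of $\mathcal Y$. AND gates are symmetric.

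If there are fewer than $2^{\ell-1}$ gates, both $\mathcal X$ and $\mathcal Y$ retain more than half of $U$. At the output, $\mathcal X_g=\mathcal X$ and $\mathcal Y_g=\mathcal Y$, so some $x$ screens $\mathcal Y$. No test is constant on $U$, so $(*)$ gives $|\mathcal Y|<|U|/20$. This is a contradiction. ∎

### C.4 The Hierarchy

Let $\Phi(w_1,\dots,w_r)=\varphi(w_1)\vee\dots\vee\varphi(w_r)$, on $r$ disjoint blocks of variables.

**Lemma C.5.** *$\Phi$ is computed by a ladder of height $r$ whose monotone circuits can be constructed in time polynomial in $r$ and $\ell$. Every ladder of height less than $r$ that computes $\Phi$ contains a function of monotone circuit size at least $2^{\ell-2}$.*

*Proof.* For the upper bound, let the level be the number of heavy blocks, so that $h_i=\mathrm{Th}_i(\eta(w_1),\dots,\eta(w_r))$. On level $i$, a block is light iff at least $i$ of the other blocks are heavy. So we may take
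$$g_i=\bigvee_{j=1}^r\Big(\big(\eta(w_j)\wedge\Gamma'(w_j)\big)\vee\big(\mathrm{Th}_i((\eta(w_{j'}))_{j'\ne j})\wedge\Gamma(w_j)\big)\Big).$$

For the lower bound, take a ladder of height $r'<r$ and put $h_{r'+1}=0$. Start with all blocks empty, and go through them in order. At block $j$, if the level can be raised by setting $w_j$ to a zero of $\varphi$, do so and continue. The level cannot rise $r$ times, so the process stops at some block $j$ and some level $i$.

Keep the other blocks as they are, and regard everything as a function of $w_j$. The other blocks are zeros of $\varphi$, so $\Phi=\varphi(w_j)$. If $\varphi(w_j)=0$, the level is $i$, and so $h_{i+1}=g_i=0$. If $\varphi(w_j)=1$, then either the level exceeds $i$ and $h_{i+1}=1$, or it equals $i$ and $g_i=1$. Thus $\varphi$ is a restriction of $h_{i+1}\vee g_i$, and Lemma C.4 applies. ∎

*Proof of Theorem 3.* Let $\Sigma$ have one concept name for each variable of $\Phi$. Lemma C.5 and Proposition 2(2) give an instance query $Q$ with $f_Q=\Phi$ that satisfies item 1. Item 2 holds because $\Phi$ is monotone.

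Suppose that $\mathcal K'$ has fewer than $r$ ranks and expresses $Q$ with an instance query. Since $\Phi(\emptyset)=0$, Proposition 2(1) gives a ladder of height less than $r$ that computes $\Phi$ everywhere, with circuits of size $O(|\mathcal K'|^2)$. By Lemma C.5, $|\mathcal K'|=\Omega(2^{\ell/2})$. ∎

*Proof of Corollary 2.* Take $\Phi$ with $r=2^t-1$. Binary search on $h_1\ge\dots\ge h_r$ finds the $t$ binary digits of the level. Each digit is a monotone function of the $h_i$, the earlier digits and their negations. So one NOT gate per digit suffices to select the right $g_i$, in size polynomial in $2^t$ and $\ell$.

Conversely, take a circuit for $\Phi$ of size $s$ with $t'<t$ NOT gates, in topological order. Let $h(w)$ be the number whose binary digits, most significant first, are the inputs to these gates.

For a number $b$ with digits $b_1\dots b_{t'}$, replace the $j$-th NOT gate by the constant $1-b_j$. In the resulting monotone circuit, let $g_b$ be the output and let $u_j$ be the node that fed the $j$-th NOT gate. Then $g_b(w)=\Phi(w)$ whenever $h(w)=b$.

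The $u_j$ equal the digits of $h(w)$ up to and including the first position where $h(w)$ differs from $b$. Hence the condition $h(w)\ge b$ is computed by the monotone expression
$$u_1\circ_1(u_2\circ_2(\cdots(u_{t'}\circ_{t'}1))),$$
where $\circ_j$ is $\wedge$ if $b_j=1$ and $\vee$ otherwise. This gives a ladder of height $2^{t'}-1<r$ with circuits of size at most $2s$. By Lemma C.5, $s\ge2^{\ell-3}$. ∎
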